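\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ve}{\bm e}
\newcommand{\vf}{\bm f}
\newcommand{\vd}{\bm d}
\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}
\newcommand{\mA}{\bm A}
\newcommand{\mB}{\bm B}
\newcommand{\mI}{\bm I}
\newcommand{\mGamma}{\bm\Gamma}

\title{On the Optimal Coefficient in Nesterov's Scheme\\ for Linear Problems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hong and Yavneh determined the best fixed coefficient for Nesterov acceleration of a stationary linear iteration with real eigenvalues, and showed that it tolerates complex eigenvalues in an explicit disk. A short proof of both results is given. It rests on one quadratic polynomial, built from the extreme real eigenvalues. Monotonicity of this polynomial controls the real eigenvalues, the triangle inequality controls the complex ones, and a sign test excludes every other coefficient. The characteristic roots are never written out or differentiated. The argument also yields uniqueness of the optimal coefficient and one formula for the convergence factor in all regimes, and it covers real eigenvalues anywhere in $(-3,1)$.
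\end{abstract}

\section{Introduction}

Large linear systems $\mA\vx=\vf$, with $\mA\in\mathbb R^{N\times N}$, are commonly solved by a stationary iteration $\vx\mapsto\mB\vx+\vd$, such as a relaxation sweep or a multigrid cycle, whose fixed point is the solution $\vx^*$. Nesterov's scheme \cite{nesterov} speeds up such an iteration at the price of one extrapolation per step:
\begin{equation}\label{eq:scheme}
\vx_{k+1}=\mB\vy_k+\vd,\qquad \vy_{k+1}=\vx_{k+1}+c(\vx_{k+1}-\vx_k).
\end{equation}
The question is which fixed $c\in\mathbb R$ gives the smallest asymptotic convergence factor (ACF).

De Sterck and He \cite{desterck} answered it for a single real eigenvalue and for gradient descent. Akian, Gaubert, Qu and Saadi \cite{akian} treated nonnegative spectra, and described the complex eigenvalues for which the resulting ACF persists. Hong and Yavneh \cite[Theorem~1]{hong} solved the problem for real eigenvalues of both signs, where the answer has three regimes. They also found, in each regime, a disk in which complex eigenvalues do no harm \cite[Theorem~2]{hong}. In all three papers, optimality is proved by solving the characteristic equation and studying how the larger root varies with the coefficient and with the eigenvalue.

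In this paper we prove the two theorems of Hong and Yavneh without that analysis. We enlarge the spectral interval so that the three regimes share one formula, and then view the reciprocal of an eigenvalue of $\mB$ as a quadratic polynomial in the reciprocal of a characteristic root. Studying a multistep iteration through the map from roots to eigenvalues is a classical idea, see Niethammer and Varga \cite{nv} and Gutknecht \cite{gutknecht}, and it is applied to \eqref{eq:scheme} in \cite{akian}. The tests we use to exclude other coefficients are the elementary half of the Schur--Cohn conditions for a real quadratic, which are used for momentum methods in, e.g., \cite{mrj}. Our contribution is the choice of interval and polynomial, which reduces each of these steps to a few lines. No result of the cited papers is assumed.

Section~\ref{sec:real} sets up the polynomial and treats real eigenvalues. Section~\ref{sec:complex} admits complex eigenvalues and compares the argument with earlier ones. Examples appear in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusion}. The proofs are collected in the appendices.

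\section{Optimal Acceleration}\label{sec:real}

The errors $\ve_k=\vx_k-\vx^*$ of \eqref{eq:scheme} obey
\[
\begin{bmatrix}\ve_{k+1}\\ \ve_k\end{bmatrix}
=\mGamma\begin{bmatrix}\ve_k\\ \ve_{k-1}\end{bmatrix},
\qquad
\mGamma=\begin{bmatrix}(1+c)\mB&-c\mB\\ \mI&\bm 0\end{bmatrix},
\]
and the ACF is the spectral radius $R(c)=\rho(\mGamma)$. The blocks of $\mGamma$ commute, so $\det(\lambda\mI-\mGamma)$ is the product, over the eigenvalues $b$ of $\mB$, of
\[
p_{c,b}(\lambda)=\lambda^2-(1+c)b\lambda+cb .
\]
Thus $R(c)=\max_b r(c,b)$, where $r(c,b)$ is the largest modulus of a root of $p_{c,b}$.

Let $b_1$ and $b_N$ be the smallest and largest real eigenvalues of $\mB$, and assume $-3<b_1\le b_N<1$. If $b_1=b_N=0$, the hypotheses of either theorem below force all eigenvalues to vanish. Then $R\equiv0$, and the stated values $c^*=r^*=0$ are trivially optimal. We exclude this case from the construction and the proofs.

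The first three columns of the following table give the regimes and the quantity $g$ of \cite{hong}. The last two define an interval $[-u,v]\supseteq[b_1,b_N]$, in which neither side of the origin is more than three times as long as the other.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llccc}
\toprule
Regime & Condition & $g$ & $u$ & $v$\\
\midrule
$T_{top}$ & $b_N\ge-3b_1$ & $b_N$ & $b_N/3$ & $b_N$\\
$T_{mid}$ & $-b_1/3<b_N<-3b_1$ & $-8b_1b_N(b_1+b_N)/(b_1-b_N)^2$ & $-b_1$ & $b_N$\\
$T_{bot}$ & $b_N\le-b_1/3$ & $b_1$ & $-b_1$ & $-b_1/3$\\
\bottomrule
\end{tabular}
\end{center}
The three conditions imply $b_N>0$, $b_1<0<b_N$ and $b_1<0$, respectively. In every row we therefore have $0<v<1$ and $v/3\le u\le3v$, and substitution gives $g=8uv(v-u)/(u+v)^2$. Now put
\[
\psi(z)=\alpha z-\beta z^2,\qquad
\alpha=\frac12\Big(\frac1u+\frac1v\Big),\qquad
\beta=\frac12\Big(\frac1u-\frac1v\Big).
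\]
Then
\begin{equation}\label{eq:facts}
\psi(-1)=-\frac1u,\qquad \psi(1)=\frac1v,\qquad g=\frac{4\beta}{\alpha^2},\qquad 2|\beta|\le\alpha,
\end{equation}
and $2|\beta|=\alpha$ in $T_{top}$ and $T_{bot}$.

Since $\psi(0)=0$ and $\psi(1)>1$, we may choose $s\in(0,1)$ with $\psi(s)=1$. Our candidate coefficient is
\begin{equation}\label{eq:c0}
c_0=\beta s^2,\qquad\text{for which}\qquad 1+c_0=\alpha s .
\end{equation}
Inserting these two expressions in $p_{c_0,b}$ gives the key identity
\begin{equation}\label{eq:key}
p_{c_0,b}(\lambda)=\lambda^2\big(1-b\,\psi(s/\lambda)\big),\qquad \lambda\ne0 .
\end{equation}
We read off from it that
\begin{equation}\label{eq:ends}
p_{c_0,v}(s)=p_{c_0,-u}(-s)=0,
\end{equation}
and, taking $z=s/\lambda$, that for every $b\in\mathbb C$,
\begin{equation}\label{eq:test}
r(c_0,b)>s\iff b\,\psi(z)=1\ \text{ for some } z\in\mathbb C \text{ with } |z|<1 .
\end{equation}
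The first lemma says that $c_0$ achieves the factor $s$ on the whole interval.

\begin{lemma}\label{lem:upper}
For $b\in[-u,v]$ we have $r(c_0,b)\le s$, with equality at both endpoints.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:upper}.
\end{proof}

The second says that the extreme eigenvalues alone rule out every other coefficient.

\begin{lemma}\label{lem:lower}
For every real $c\ne c_0$ we have $\max\{r(c,b_1),r(c,b_N)\}>s$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:lower}.
\end{proof}

Expressing $c_0$ and $s$ through $g$ now yields the main theorem.

\begin{theorem}[Hong and Yavneh]\label{thm:real}
Suppose that all eigenvalues of $\mB$ are real and that $-3<b_1\le b_N<1$. Then $R(c)$ is minimized over $c\in\mathbb R$ by
\[
c^*=\frac{1-\sqrt{1-g}}{1+\sqrt{1-g}},
\]
and the minimum is
\[
r^*=\begin{cases}
1-\sqrt{1-b_N}&\text{in }T_{top},\\
r(c^*,b_1)=r(c^*,b_N)&\text{in }T_{mid},\\
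\sqrt{1-b_1}-1&\text{in }T_{bot}.
\end{cases}
\]
Unless $b_1=b_N=0$, the minimizer is unique, and in every regime $r^*=\dfrac{2uv}{u+v}\,(1+c^*)<1$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:real}.
\end{proof}

\begin{remark}
The theorems of \cite{hong} are proved there for $b_1>-1$, and their extension to $b_1>-3$ is stated in a remark. Here the lower bound on $b_1$ serves only to ensure $v<1$ in $T_{bot}$, so the wider range needs no extra work.
\end{remark}

\section{Complex Eigenvalues}\label{sec:complex}

Criterion \eqref{eq:test} does not require $b$ to be real, so it also gives the second theorem of \cite{hong}.

\begin{theorem}[Hong and Yavneh]\label{thm:complex}
Let the extreme real eigenvalues of $\mB$ satisfy $-3<b_1\le b_N<1$, and let every nonreal eigenvalue $b$ satisfy
\[
|b|\le\min(u,v)=\begin{cases}
b_N/3&\text{in }T_{top},\\
\min(|b_1|,|b_N|)&\text{in }T_{mid},\\
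-b_1/3&\text{in }T_{bot}.
\end{cases}
\]
Then all conclusions of Theorem~\ref{thm:real} hold.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:complex}.
\end{proof}

In fact, \eqref{eq:test} identifies the entire set $\{b:r(c^*,b)\le r^*\}$, which is plotted numerically in \cite{hong}. It is the complement of $\{1/\psi(z):0<|z|<1\}$. In $T_{top}$ we have $\psi(z)=(2z-z^2)/b_N$, and $1/\psi(e^{-i\theta})=b_Ne^{2i\theta}/(2e^{i\theta}-1)$ is the boundary curve found earlier in \cite[Section~3.1.2]{akian}.

\subsection{Comparison with earlier proofs}

The only earlier proof of Theorem~\ref{thm:real} in all three regimes that we know of is the original one \cite{hong}. It first confines $c^*$ to $(-1,1)$ by a case analysis. It then differentiates the root formula in $b$ and in $c$, separating real from complex roots. Finally, it finds the boundary between regimes and the coefficient in $T_{mid}$ by repeatedly squaring relations between radicals. This is carried out for $|b_1|\le b_N$, with the other half left to analogy. The optimality proofs for the special cases in \cite{desterck,akian} also differentiate the root formula.

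Here no preliminary bound on $c$ is needed, no discriminant is examined, and both signs of $b_1+b_N$ are handled together. The dependence on $b$ reduces to the positivity of $\alpha-2\beta x$ on $(-1,1)$, and the dependence on $c$ to the fact that $p_{c,b}$ is affine in $c$. For Theorem~\ref{thm:complex}, the proof in \cite{hong} differentiates the modulus of an expression containing a complex square root with respect to the argument of $b$. One triangle inequality replaces that computation.

\section{Numerical Examples}\label{sec:examples}

The following exact examples, one per regime, illustrate the construction and play no part in the proofs. Each has $\psi(1/2)=1$, so that $r^*=1/2$ and $c^*=\beta/4$. In the last one, the unaccelerated iteration has spectral radius greater than $1$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccccc}
\toprule
Regime & $[b_1,b_N]$ & $[-u,v]$ & $\psi(z)$ & $g$ & $c^*$\\
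\midrule
$T_{top}$ & $[0,\frac34]$ & $[-\frac14,\frac34]$ & $(8z-4z^2)/3$ & $\frac34$ & $\frac13$\\
$T_{mid}$ & $[-\frac5{16},\frac58]$ & $[-\frac5{16},\frac58]$ & $(12z-4z^2)/5$ & $\frac59$ & $\frac15$\\
$T_{bot}$ & $[-\frac54,0]$ & $[-\frac54,\frac5{12}]$ & $(8z+4z^2)/5$ & $-\frac54$ & $-\frac15$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion and Conclusion}\label{sec:conclusion}

We have derived the optimal coefficient of Hong and Yavneh, its convergence factor and its disk of robustness from the single identity \eqref{eq:key}. The derivation also explains the ratio $3$ that separates the regimes. The polynomial $\psi$ is monotone on $[-1,1]$ exactly when $1/3\le u/v\le3$. A more lopsided spectrum can be padded to this ratio without changing the optimum, so the two outer regimes are the boundary cases of the middle one. Schemes with more extrapolation terms lead to polynomials $\psi$ of higher degree, and it would be interesting to know whether their optimal coefficients can be certified as simply.

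\appendix

\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}

Suppose that $b\in[-u,v]$ and $b\,\psi(z)=1$ with $z=x+iy$, $|z|<1$. Then $\psi(z)$ is real, so
\[
0=\operatorname{Im}\psi(z)=y\,(\alpha-2\beta x)=y\,\psi'(x).
\]
As $\alpha>0$ and $2|\beta|\le\alpha$, we have $\psi'>0$ on $(-1,1)$. Hence $y=0$, and $-1/u=\psi(-1)<\psi(z)<\psi(1)=1/v$. For $b\in[-u,v]$ this gives $b\,\psi(z)<1$, a contradiction. So $r(c_0,b)\le s$ by \eqref{eq:test}, and equality at the endpoints follows from \eqref{eq:ends}.\hfill\qedsymbol

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

Let $(b,\lambda)$ be either $(v,s)$ or $(-u,-s)$. By \eqref{eq:ends},
\[
p_{c,b}(\lambda)=p_{c,b}(\lambda)-p_{c_0,b}(\lambda)=(c-c_0)\,b\,(1-\lambda).
\]
If $(c-c_0)b<0$, this is negative because $\lambda<1$. The monic quadratic $p_{c,b}$ then has a real root strictly on each side of $\lambda=\pm s$, so $r(c,b)>s$.

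In $T_{mid}$ the endpoints are $b_1<0$ and $b_N>0$, and one of them satisfies $(c-c_0)b<0$. In $T_{top}$ and $T_{bot}$, take the endpoint $b=g$, which is $b_N$ or $b_1$. The only case left is $(c-c_0)g>0$. There the product of the roots of $p_{c,g}$ is
\[
cg>c_0g=(2\beta/\alpha)^2s^2=s^2,
\]
so again $r(c,g)>s$.\hfill\qedsymbol

\section{Proof of Theorem \ref{thm:real}}\label{app:real}

The interval $[-u,v]$ contains all the eigenvalues, and at least one of its endpoints is an eigenvalue. So $R(c_0)=s$ by Lemma~\ref{lem:upper}, while $R(c)>s$ for $c\ne c_0$ by Lemma~\ref{lem:lower}. Thus $c_0$ is the unique minimizer, and by \eqref{eq:c0} the minimum is $s=(1+c_0)/\alpha=2uv(1+c_0)/(u+v)$.

To evaluate $c_0$, put $t=2c_0/(1+c_0)=2\beta s/\alpha$. By \eqref{eq:facts} and \eqref{eq:c0},
\[
|t|\le s<1,\qquad t(2-t)=\frac{4c_0}{(1+c_0)^2}=\frac{4\beta}{\alpha^2}=g .
\]
Hence $t=1-\sqrt{1-g}$, and $c_0=t/(2-t)$ is the stated $c^*$. In $T_{top}$ and $T_{bot}$ we have $2|\beta|=\alpha$, so $s=|t|=|1-\sqrt{1-g}|$, with $g=b_N>0$ and $g=b_1<0$, respectively. In $T_{mid}$, Lemma~\ref{lem:upper} gives $s=r(c^*,b_1)=r(c^*,b_N)$.\hfill\qedsymbol

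\section{Proof of Theorem \ref{thm:complex}}\label{app:complex}

For $|z|<1$ we have $|\psi(z)|<\alpha+|\beta|=1/\min(u,v)$. By \eqref{eq:test}, $r(c_0,b)\le s$ whenever $|b|\le\min(u,v)$. Together with Lemma~\ref{lem:upper} for the real eigenvalues, this gives $R(c_0)=s$, and the rest of Appendix~\ref{app:real} applies unchanged.\hfill\qedsymbol

\end{document}
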